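\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\polylog}{polylog}
\numberwithin{equation}{section}

\title{Private aggregation with $\sqrt d$ blocks in every norm and beyond}
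\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many blocks Subsample-And-Aggregate needs when error is measured in an arbitrary norm. For every norm on $\R^d$, we give a polynomial time $(\eps,\delta)$-differentially private algorithm that receives $\tO(\sqrt d/\eps)$ points within distance $r$ of an unknown, unbounded parameter and returns a point within distance $(2+\eta)r$ of it, for any fixed $\eta>0$. Averaging and then adding noise, as in the framework of Ashtiani and Liaw, can require $\Omega(d)$ points. Both the exponent and the constant are sharp: about $\sqrt d/\eps$ points are necessary in \emph{every} norm, and in some norms error $(2-\eta)r$ requires $\Omega(\eta d)$ points.

We then prove that $\tO(\sqrt d/\eps)$ points also suffice for a general class of \emph{relative} errors, where the norm depends on the unknown parameter, with no bound on location or condition number. This was known for covariance matrices in spectral distance. It holds for multiplicative approximation in every convex cone. The algorithm for relative error is efficient once it has a crude starting point.
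\end{abstract}

\section{Introduction}
Making a given estimator differentially private~\cite{DMNS} without looking inside it is a basic goal of private statistics. The standard tool is Subsample-And-Aggregate~\cite{NRS}. One splits the data into $k$ blocks, runs the estimator on each, and privately combines the answers. The sample size grows by a factor of $k$, so the cost of privacy is set by the following \emph{aggregation problem}. We receive $y_1,\dots,y_k\in\R^d$, most of which lie within distance $r$ of an unknown $\theta$. We must privately output a point within distance $O(r)$ of $\theta$. The same problem arises when each of $k$ people computes an estimate from their own data.

For Euclidean distance, $k=\tO(\sqrt d/\eps)$ suffices~\cite{NSV,Friendly,NME}.\footnote{Throughout, $\tO$ hides polylogarithmic factors in $d$, $1/\delta$, and the inverse failure probability $1/\beta$.} Many statistical losses, such as total variation, trace distance and transport distance, are far from Euclidean. Ashtiani and Liaw~\cite{AL} proposed a recipe for other distances. First compute a stable weighted average of the $y_i$. Then apply a \emph{masking mechanism}, a random perturbation that makes nearby inputs indistinguishable. They built such a mechanism for $n\times n$ covariance matrices under relative spectral error and obtained $k=\tO(n/\eps)$, again the square root of the dimension.

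The recipe needs a new masking mechanism for each geometry. For a general norm one can use the $K$-norm mechanism~\cite{HT}, which gives $k=\tO(d/\eps)$. To our knowledge this is the best previous bound that holds for all norms. No better choice of noise can improve it, since masking in $\ell_1$ forces $k=\Omega(d)$ (Proposition~\ref{prop:masking}). In $\ell_1$ one can escape by taking a private median in each coordinate. A general norm has no useful coordinates, which leaves the following question.

\begin{quote}
Does every norm on $\R^d$ admit a private, polynomial time aggregator that uses only $\tO(\sqrt d/\eps)$ blocks?
\end{quote}

The covariance problem has a second difficulty. Error is measured in a norm that depends on $\theta$, and this norm may be arbitrarily ill-conditioned. The solution in~\cite{AL} relies on the symmetries of the positive definite cone, and it is natural to ask whether they are needed.

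\begin{quote}
Do $\tO(\sqrt d/\eps)$ blocks suffice for relative error in general, with no prior bound on $\theta$?
\end{quote}

\subsection{Main Results}
We answer both questions positively.

\begin{theorem}[Informal]\label{thm:inf-norm}
For every norm on $\R^d$ and $\eta\in(0,1)$, there is a polynomial time $(\eps,\delta)$-DP algorithm that takes $k=\tO(\sqrt d/\eta\eps)$ points within distance $r$ of an unknown $\theta$ and, with high probability, outputs a point within distance $(2+\eta)r$ of $\theta$. For small constant $\eta$, the error stays below $3r$ even if a tenth of the points are arbitrary.
\end{theorem}

Theorem~\ref{thm:norm} is the formal version, and Remark~\ref{rem:time} describes how the norm is accessed. The formal version also gives a tradeoff: for $R\ge3$, error $Rr$ needs only $\tO((1+\sqrt{d/R})/\eps)$ points. As a consequence, any $m$-sample estimator of a $d$-dimensional parameter, in any norm, can be made private with $\tO(m\sqrt d/\eps)$ samples. Examples include total variation on a $d$-dimensional space of densities, transport distance on any $d$-point metric space, and the trace and cut norms of matrices.

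The next result shows that the geometry of the norm has essentially no effect on the cost of constant-factor aggregation. It also shows that the factor $2$ is a threshold. See Theorems~\ref{thm:lb-every} and~\ref{thm:lb-two}.

\begin{theorem}[Informal]
Let $\delta$ be polynomially small. In every norm, private aggregation with error $O(r)$ requires $k=\Omega(\sqrt d/(\eps\log d))$. For every $\eta\in(0,1)$, there are norms in which error $(2-\eta)r$ requires $k=\Omega(\eta d)$.
\end{theorem}

For the second question we introduce \emph{relative norms} (Definition~\ref{def:rel}). These are families of norms $\|\cdot\|_x$, indexed by the points of a convex set, that satisfy two simple axioms. They include the relative spectral and Frobenius errors for covariance matrices. They also include simultaneous multiplicative error for any family of nonnegative linear statistics, such as all cuts of a weighted graph or all directional fourth moments of a distribution.

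\begin{theorem}[Informal]\label{thm:inf-rel}
For every relative norm in dimension $d$ and every $r\le0.01$, there is an $(\eps,\delta)$-DP algorithm that takes $k=\tO(\sqrt d/\eps)$ points, nine tenths of which satisfy $\|y_i-\theta\|_\theta\le r$, and with high probability outputs $z$ with $\|z-\theta\|_\theta\le3r$. No bound on $\theta$ is assumed.
\end{theorem}

The formal version is Theorem~\ref{thm:rel}. This algorithm first finds a crude estimate of $\theta$, and we do not know how to do that step efficiently. Given a public estimate within relative distance $\kappa$, the rest consists of $O(\log\kappa)$ calls to the algorithm of Theorem~\ref{thm:inf-norm}.

\subsection{Techniques}
We keep the stable weights of~\cite{AL}, but we use them to average nonlinear functions of the points. Let $K$ be the unit ball of the norm and $K^\circ$ the dual ball. The useful function is the Euclidean projection $u(v)$ of $\lambda v$ onto $K^\circ$. It satisfies
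\[
|u(v)-u(v')|^2\le2\lambda\|v-v'\|,
\]
where $|\cdot|$ is the Euclidean norm. So a cluster in any norm is mapped to a Euclidean cluster, whose average can be released with Gaussian noise. Moreover, $u$ is the gradient of a smoothing of the norm, its Moreau envelope. We can therefore privately minimize the average smoothed distance to the points. One final noisy step undoes the smoothing.

The minimization takes place over a multiple of $K$. Noisy gradient descent pays for the Euclidean diameter of this set, and mirror descent needs a good strongly convex regularizer, which may not exist. We instead use a potential that solves the backward heat equation, so that the second-order effect of the privacy noise cancels exactly. The optimization error is then proportional to the Gaussian width of $K$. The error of the final step is proportional to the Gaussian width of $K^\circ$. A classical theorem of Banach space theory bounds the product of the two widths by $O(d\log d)$ in a suitable basis, and balancing the two errors gives $\sqrt d$.

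For relative norms, we move along the segment from a starting point to $\theta$ and learn the local norm as we go. To find a starting point, we represent each parameter by an ellipsoid and run exponential weights over a net of candidates. The measurements come from Naor's average John theorem~\cite{Naor}. Each phase halves the logarithm of the condition number, and the privacy costs of all the phases have a finite sum.

\subsection{Discussion of recent results}
Afzali, Ashtiani, and Smith~\cite{AAS} recently gave a private black-box evaluator for convex losses whose sample overhead is additive rather than multiplicative. That approach goes outside Subsample-And-Aggregate and can use fewer samples in total when $m$ is large. Our upper and lower bounds concern aggregators, which call the estimator once per block and protect each block as a whole. Afzali et al.~\cite{All} showed that every class of distributions that is learnable in total variation is privately learnable. Their theorem needs no finite-dimensional structure but is specific to that loss.

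\subsection{More on related work}
The filtering step we use is from~\cite{AL}, and FriendlyCore~\cite{Friendly} is a close relative. Arbas, Ashtiani, and Liaw~\cite{AAL} designed a masking mechanism for Gaussian mixtures. For a single Gaussian, nearly optimal private and robust estimators are known~\cite{HKMN}, and we do not improve them.

Correlated Gaussian noise is nearly optimal for linear queries in $\ell_2$~\cite{NTZ} and for unbiased mean estimation in $\ell_p$, $p\ge2$~\cite{NT}. Our aggregator gains by allowing a bias comparable to the spread of the data. Gaussian width was brought into private optimization by Talwar, Thakurta, and Zhang~\cite{TTZ}, whose bounds also depend on a regularizer or on smoothness. Gopi et al.~\cite{GLLST} treat general norms through strongly convex regularizers. Our potential is a form of Gaussian smoothing~\cite{ALST} and of random playout~\cite{RSS} from online learning.

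H\"older maps from general norms into Hilbert space have been used for nearest neighbour search~\cite{ANNRW}. Shrinking a confidence ball and preconditioning recursively are ideas from~\cite{KLSU,CoinPress}. Our search for a starting point is in the spirit of private multiplicative weights~\cite{HR} and uses the standard analysis of tempered posteriors~\cite{Zhang}. The lower bounds use reconstruction~\cite{DN} and fingerprinting~\cite{BUV,KLSU}.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $g$ for a standard Gaussian vector. A norm $\|\cdot\|$ has unit ball $K$, dual norm $\|\cdot\|_*$, and dual ball $K^\circ$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We always assume $\eps\in(0,1]$ and $\beta,\delta\in(0,1/2]$.

\subsection{Probability Facts}
\begin{fact}[Gaussian concentration]\label{fact:conc}
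If $\varphi$ is $b$-Lipschitz, then $\E e^{t(\varphi(g)-\E\varphi(g))}\le e^{t^2b^2/2}$ for all $t\in\R$.
\end{fact}

The Gaussian width of a symmetric convex body $Q$ is $w(Q)=\E\max_{z\in Q}\ip gz$. For a norm, put
\[
w=w(K)=\E\|g\|_*,\qquad \ell=w(K^\circ)=\E\|g\|,\qquad \Lambda=\ell w.
\]

\begin{fact}\label{fact:width}
Every $z\in Q$ satisfies $|z|\le\sqrt{\pi/2}\,w(Q)\le2w(Q)$. Also, $\|g\|\le3\ell\sqrt{\ln(2/\beta)}$ with probability at least $1-\beta$.
\end{fact}
The first claim holds because $w(Q)\ge\E|\ip gz|$. Applied to $K^\circ$, it shows that $\|\cdot\|$ is $\sqrt{\pi/2}\,\ell$-Lipschitz, so the second follows from Fact~\ref{fact:conc}.

\begin{theorem}[{Lewis, Figiel--Tomczak-Jaegermann, Pisier; see \cite[Chapters 2--3]{Pisier}}]\label{thm:ell}
Every norm on $\R^d$ satisfies $\Lambda\le Cd\ln(2d)$ after a linear change of coordinates.
\end{theorem}

\subsection{Differential Privacy}
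Two random variables $X,X'$ are \emph{$(\eps,\delta)$-indistinguishable} if $\Pr[X\in S]\le e^\eps\Pr[X'\in S]+\delta$ for every event $S$, and the same holds with their roles exchanged. An algorithm on $k$-tuples is \emph{$(\eps,\delta)$-DP} if its outputs are $(\eps,\delta)$-indistinguishable on any two tuples that differ in one entry. The parameters add under adaptive composition.

\begin{theorem}[\cite{GDGK}]\label{thm:tlap}
For $s>0$ there is a distribution $\mathrm{TLap}(s,\eps,\delta)$, supported on $\{x:|x|\le(s/\eps)\ln(2/\delta)\}$, such that adding a sample from it to a function of sensitivity $s$ is $(\eps,\delta)$-DP.
\end{theorem}

Our subroutines take a finitely supported probability measure $P$ as input and access it only through \emph{Gaussian queries}. Such a query specifies a vector-valued map $F$ and a number $\sigma>0$, and receives $\E_PF+\sigma g$. Its \emph{cost} on a pair $P,P'$ is $|\E_PF-\E_{P'}F|^2/\sigma^2$. We bound costs using
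\begin{equation}\label{eq:sens}
|\E_PF-\E_{P'}F|\le d_{\mathrm{TV}}(P,P')\max_{y\in\supp P,\ y'\in\supp P'}|F(y)-F(y')|.
\end{equation}
The next lemma is adaptive composition for concentrated differential privacy.

\begin{lemma}[\cite{BS,FZ}]\label{lem:comp}
Let $\mu=\eps/(2\sqrt{\ln(2/\delta)})$. Suppose an algorithm makes adaptive Gaussian queries whose costs on $P,P'$ sum to at most $\mu^2$ along every transcript. Then its outputs on $P$ and $P'$ are $(\eps,\delta)$-indistinguishable.
\end{lemma}

\section{A framework for private aggregation}\label{sec:framework}
This section describes two general tools. The first turns an arbitrary input into a stable measure supported on a cluster. The second minimizes a convex function from noisy gradients. Both are proved in Appendix~\ref{app:framework}.

\subsection{Filtering}
Fix a symmetric relation on $\R^d$, and call related points \emph{friends}. Algorithm~\ref{alg:filter} uses the weights of Ashtiani and Liaw~\cite{AL}. They pass only the mean of $P$ to the next stage, whereas we pass $P$ itself.

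\begin{definition}
Two finitely supported probability measures $P,P'$ are \emph{$\gamma$-adjacent} if $d_{\mathrm{TV}}(P,P')\le\gamma$ and every two points of $\supp P\cup\supp P'$ have a common friend.
\end{definition}

\begin{algorithm}[ht]
\caption{Filtering the inputs}\label{alg:filter}
\textbf{Input:} Points $y_1,\dots,y_k$; a subroutine $\cB$; parameters $\eps,\delta$.
\begin{algorithmic}[1]
\State Let $q_i$ be the fraction of indices $j$ such that $y_j$ is a friend of $y_i$.
\State Let $\omega_i\gets\min\{1,\max\{0,10q_i-6\}\}$ and $W\gets\sum_i\omega_i$.
\State Draw $Z\sim\mathrm{TLap}(11,\eps,\delta)$. If $W+Z<0.7k$, return $\perp$.
\State Let $P$ put mass $\omega_i/W$ on $y_i$ for each $i$. Return $\cB(P)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:filter}
Let $k\ge110\ln(2/\delta)/\eps$.
\begin{enumerate}
\item \textbf{Privacy.} If $\cB(P)$ and $\cB(P')$ are $(\eps,\delta)$-indistinguishable for all $(20/k)$-adjacent $P,P'$, then Algorithm~\ref{alg:filter} is $(2\eps,2\delta)$-DP.
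\item \textbf{Utility.} Let $\nu\le0.1$. Suppose $I$ is a set of at least $(1-\nu)k$ indices such that $y_i,y_j$ are friends for all $i,j\in I$. Then the algorithm calls $\cB$, the points indexed by $I$ have $P$-mass at least $1-\nu$, and each point of $\supp P$ is a friend of one of them.
\end{enumerate}
\end{lemma}

\subsection{Convex optimization by heat flow}
Let $Q\subset\R^d$ be a symmetric convex body, and let $z_Q(s)$ be a maximizer of $\ip s\cdot$ over $Q$. Algorithm~\ref{alg:heat} keeps a noisy sum of gradients. It chooses each query point by averaging over simulations of the noise that is still to come.

\begin{algorithm}[ht]
\caption{Minimizing a convex function $f$ over $Q$}\label{alg:heat}
\textbf{Input:} Noise level $\sigma$; integers $T,N$.
\begin{algorithmic}[1]
\State Let $S_0\gets0$, and let $\sigma_t\gets\sigma\sqrt{2-t/T}$ for $0\le t\le T$.
\For{$t=1,\dots,T$}
\State Let $z_t$ be the average of $N$ independent copies of $z_Q(S_{t-1}+\sigma_{t-1}g)$.
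\State Let $S_t\gets S_{t-1}-\nabla f(z_t)/T+\sigma g_t/\sqrt T$, where $g_t$ is a fresh standard Gaussian.
\EndFor
\State Return $\frac1T\sum_tz_t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:heat}
Let $f$ be convex, with subgradients satisfying $|\nabla f|\le G$ on $Q$. Set $T=\lceil4G^2/\sigma^2\rceil$ and $N=\lceil CT\ln(2T/\beta)\rceil$.
\begin{enumerate}
\item \textbf{Privacy.} Suppose $\nabla f(z)=\E_PF_z$, and $|\E_PF_z-\E_{P'}F_z|\le s$ for all $z$. Then Algorithm~\ref{alg:heat} uses Gaussian queries of total cost at most $s^2/\sigma^2$ on $P,P'$.
\item \textbf{Utility.} With probability at least $1-\beta$, its output $z$ satisfies
\[
f(z)-\min_Qf\le8\sigma w(Q)\sqrt{\ln(2/\beta)}.
\]
\end{enumerate}
\end{lemma}

\begin{remark}
For an average of $n$ convex $G$-Lipschitz losses, Lemma~\ref{lem:heat} gives private excess empirical risk $O(Gw(Q)\sqrt{\ln(2/\delta)}/\eps n)$ with constant probability. This holds over every symmetric convex body and needs no smoothness.
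\end{remark}

\section{An efficient aggregator for every norm}\label{sec:norm}
Fix a norm, in the coordinates given by Theorem~\ref{thm:ell}. In this section two points are friends if their distance is at most $2r$. The union of the supports of two adjacent measures thus has diameter at most $\Delta=4r$. We write $\bar y=\E_Py$, and we let $\dev(P)=\min_x\E_P\|y-x\|$ be the mean deviation of $P$ from a geometric median.

For $\lambda>0$, define the smoothed norm
\[
H(v)=\max_{u\in K^\circ}\Big\{\ip uv-\frac{|u|^2}{2\lambda}\Big\}.
\]
Completing the square shows that the unique maximizer $u(v)$ is the Euclidean projection of $\lambda v$ onto $K^\circ$. Hence $H$ is convex and differentiable, with $\nabla H=u$.

\begin{lemma}\label{lem:huber}
For all $v,v'\in\R^d$,
\[
\|v-u(v)/\lambda\|\le H(v)\le\|v\|\qquad\text{and}\qquad|u(v)-u(v')|^2\le2\lambda\|v-v'\|.
\]
\end{lemma}
\begin{proof}
The bound $H(v)\le\|v\|$ is immediate. Write $u=u(v)$ and $u'=u(v')$. The projection satisfies $\ip{\lambda v-u}{a-u}\le0$ for all $a\in K^\circ$. So $u$ maximizes $\ip{v-u/\lambda}{\cdot}$ over $K^\circ$, and
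\[
\|v-u/\lambda\|=\ip uv-|u|^2/\lambda\le H(v).
\]
Now take $a=u'$, and add the same inequality with $v$ and $v'$ exchanged. This gives $|u-u'|^2\le\lambda\ip{u-u'}{v-v'}$, and $\|u-u'\|_*\le2$.
\end{proof}

The main step is Algorithm~\ref{alg:refine}. It replaces a ball of radius $R$ by a ball whose radius grows only like $\sqrt R$.

\begin{algorithm}[ht]
\caption{Refining a center}\label{alg:refine}
\textbf{Input:} Measure $P$; center $z_0$; parameters $R,\gamma,\mu,\beta$.
\begin{algorithmic}[1]
\State Let $\lambda\gets\ell/(Rw)$ and $\sigma\gets2\gamma\sqrt{\lambda\Delta}/\mu$.
\State Minimize $f(z)=\E_PH(y-z)$ over $z_0+RK$ using Algorithm~\ref{alg:heat} (translated by $z_0$), with noise level $\sigma$, gradient bound $G=2\ell$, and failure probability $\beta/2$. Call the result $z$.
\State Return $z^+=z+\big(\E_Pu(y-z)+\sigma g\big)/\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
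Algorithm~\ref{alg:refine} has cost at most $\mu^2$ on every $\gamma$-adjacent pair. If $\|x-z_0\|\le R$, then with probability at least $1-\beta$,
\[
\|z^+-\bar y\|\le\E_P\|y-x\|+\frac{22\gamma}{\mu}\sqrt{\Delta R\Lambda\ln(4/\beta)}.
\]
\end{lemma}
\begin{proof}
We have $\nabla f(z)=-\E_Pu(y-z)\in K^\circ$, so $|\nabla f|\le2\ell$ by Fact~\ref{fact:width}. By \eqref{eq:sens} and Lemma~\ref{lem:huber}, this gradient changes by at most $\gamma\sqrt{2\lambda\Delta}$ between adjacent measures, for every $z$. Lines 2 and 3 therefore cost at most $\mu^2/2$ each.

By the triangle inequality and Lemma~\ref{lem:huber},
\[
\|z^+-\bar y\|\le\E_P\big\|y-z-u(y-z)/\lambda\big\|+\sigma\|g\|/\lambda\le f(z)+\sigma\|g\|/\lambda.
\]
With probability at least $1-\beta$, Lemma~\ref{lem:heat} and Fact~\ref{fact:width} bound the right side by
\[
f(x)+\sigma\big(8Rw+3\ell/\lambda\big)\sqrt{\ln(4/\beta)}=f(x)+11\sigma Rw\sqrt{\ln(4/\beta)}.
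\]
Finally, $f(x)\le\E_P\|y-x\|$ and $\sigma Rw=(2\gamma/\mu)\sqrt{\Delta R\Lambda}$.
\end{proof}

Large balls are cheap to shrink, so iterating this step loses only a constant factor.

\begin{proposition}\label{prop:mean}
Let $\tau_0=(\gamma/\mu)\sqrt{\Lambda\ln(4/\beta)}$. There is an algorithm $\cB$, of cost at most $\mu^2$ on every $\gamma$-adjacent pair, with the following guarantee. If $\supp P$ has diameter at most $\Delta$, then with probability at least $1-\beta$,
\[
\|\cB(P)-\bar y\|\le\dev(P)+C\Delta(\tau_0+\tau_0^2).
\]
\end{proposition}
\begin{proof}
Let $J\ge0$ be the least integer with $4^J\ge\sqrt\Lambda$, and set
\[
R_j=4^j\cdot10^6\Delta(1+\tau_0^2),\qquad\mu_j=2^{-1-j/2}\mu,\qquad\beta_j=2^{-j-2}\beta.
\]
Start from the center $\bar y+(3\gamma w\Delta/\mu)g$. For $j=J,J-1,\dots,0$, update the center by Algorithm~\ref{alg:refine} with parameters $R_j,\gamma,\mu_j,\beta_j$.

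By \eqref{eq:sens} and Fact~\ref{fact:width}, the mean changes by at most $2\gamma w\Delta$ in Euclidean norm between adjacent measures. The first query thus costs less than $\mu^2/2$. The remaining cost is at most $\sum_j\mu_j^2\le\mu^2/2$.

For accuracy, let $x$ attain $\dev(P)$. Then $\|x-\bar y\|\le\dev(P)\le\Delta$. With probability at least $1-\beta/2$, the first center is within $\Delta+9\Delta\tau_0\sqrt\Lambda\le R_J$ of $x$. Suppose round $j$ starts within $R_j$ of $x$. Since $\ln(4/\beta_j)\le(j+2)\ln(4/\beta)$, the last term in Lemma~\ref{lem:refine} is at most
\[
e_j=44\cdot2^{3j/2}\sqrt{j+2}\;\tau_0\sqrt{\Delta R_0}.
\]
We have $\tau_0\sqrt{\Delta R_0}\le R_0/1000$ and $j+2\le2^{j+1}$, so $e_j\le0.07R_j$. Except with probability $\beta_j$, the round ends within $2\Delta+e_j\le R_j/4$ of $x$, and the induction continues. The last round ends within $\dev(P)+e_0$ of $\bar y$, where $e_0\le C\Delta(\tau_0+\tau_0^2)$. The failure probabilities sum to at most $\beta$.
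\end{proof}

\begin{theorem}\label{thm:norm}
Fix a norm on $\R^d$, a radius $r>0$, and $k\ge C\ln(2/\delta)/\eps$. Put
\[
\tau=\frac{\sqrt{d\ln(2d)\ln(2/\delta)\ln(2/\beta)}}{\eps k}.
\]
There is an algorithm on inputs $y_1,\dots,y_k\in\R^d$ with the following properties.
\begin{enumerate}
\item It is $(\eps,\delta)$-DP and runs in time polynomial in $k$, $d$ and $\ln(1/\beta)$.
\item Let $\nu\le0.1$ and $\theta\in\R^d$. If at least $(1-\nu)k$ inputs satisfy $\|y_i-\theta\|\le r$, then with probability at least $1-\beta$ the output $z$ satisfies
\[
\|z-\theta\|\le(2+4\nu+C\tau+C\tau^2)\,r.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Halve $\eps$ and $\delta$. Run Algorithm~\ref{alg:filter} with the subroutine of Proposition~\ref{prop:mean}, taking $\gamma=20/k$ and $\mu$ as in Lemma~\ref{lem:comp}. Privacy follows from Lemmas~\ref{lem:comp} and~\ref{lem:filter}. By Theorem~\ref{thm:ell}, $\tau_0\le C\tau$. There are $O(\ln(2d))$ rounds. In round $j$ we have $G^2/\sigma^2=\mu_j^2\Lambda R_j/(\gamma^2\Delta)$, so $T$ and $N$ are polynomial.

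The inputs within $r$ of $\theta$ are friends of each other. By Lemma~\ref{lem:filter}, they carry mass at least $1-\nu$, and all of $\supp P$ is within $3r$ of $\theta$. Both $\dev(P)$ and $\|\bar y-\theta\|$ are therefore at most $\E_P\|y-\theta\|\le(1+2\nu)r$. Proposition~\ref{prop:mean} completes the proof.
\end{proof}

\begin{remark}\label{rem:time}
Running time counts real arithmetic, Gaussian samples, linear optimizations over $K$, and Euclidean projections onto $K^\circ$. The last two are convex programs, solvable to any inverse polynomial accuracy from an evaluation oracle for the norm. The coordinates of Theorem~\ref{thm:ell} do not depend on the data, and we treat them as part of the description of the norm. If they are unavailable, the isotropic position of $K$ gives $\Lambda\le d\polylog(2d)$~\cite{Milman,BK}, and it can be approximated in randomized polynomial time by sampling from $K$.
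\end{remark}

\section{Aggregation in relative error}\label{sec:rel}
We now let the norm depend on the parameter.

\begin{definition}[Relative norm]\label{def:rel}
A \emph{relative norm} on a nonempty open convex set $Y\subseteq\R^d$ is a family of norms $\|\cdot\|_x$, for $x\in Y$, such that for all $x,y\in Y$ and $v\in\R^d$:
\begin{enumerate}
\item \textbf{Containment.} If $\|v\|_x<1$, then $x+v\in Y$.
\item \textbf{Monotonicity.} $s\|v\|_{sx+(1-s)y}\le\|v\|_x$ for all $s\in(0,1]$.
\end{enumerate}
We write $K_x$ for the unit ball at $x$, and $\dist(x,y)=\max\{\|x-y\|_x,\|x-y\|_y\}$.
\end{definition}

A fixed norm on $Y=\R^d$ is one example. A second is the cone of positive definite matrices, with $\|V\|_\Sigma$ equal to any Schatten norm of $\Sigma^{-1/2}V\Sigma^{-1/2}$. Monotonicity holds because $s\Sigma+(1-s)\Sigma'\succeq s\Sigma$. For the operator norm, $\dist$ is exactly the semimetric used in~\cite{AL}.

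For a third example, let $\Phi$ be any family of linear functionals that spans the dual space. Let $Y$ be the interior of the cone on which they are all nonnegative, assumed nonempty, and let $\|v\|_x=\sup_{\varphi\in\Phi}|\varphi(v)|/\varphi(x)$. Then $\|z-\theta\|_\theta\le r$ says that $\varphi(z)\in(1\pm r)\varphi(\theta)$ for all $\varphi\in\Phi$ at once.

The axioms force the norm to vary slowly.

\begin{lemma}\label{lem:slow}
If $x\in Y$ and $\|y-x\|_x\le\eta<1$, then $y\in Y$ and $(1-\eta)K_x\subseteq K_y\subseteq(1+\eta)K_x$.
\end{lemma}
\begin{proof}
By a limiting argument we may assume $\|y-x\|_x<\eta$. Let $v=(y-x)/\eta$, so that $x\pm v\in Y$. Apply monotonicity to the identities $y=(1-\eta)x+\eta(x+v)$ and $x=\frac1{1+\eta}y+\frac\eta{1+\eta}(x-v)$.
\end{proof}

For the rest of the section, fix $r\in(0,0.01]$. We say the input is \emph{clustered at} $\theta\in Y$ if at least $0.9k$ of its points satisfy $\|y_i-\theta\|_\theta\le r$.

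\subsection{Aggregating from a starting point}
\begin{lemma}\label{lem:warm}
Let $x\in Y$ and $\kappa\ge2$ be public. There is an algorithm that accesses its input only through $O(\ln\kappa)$ calls to Theorem~\ref{thm:norm}, each on a public affine image of the points, with the following guarantee. Suppose the input is clustered at $\theta$, $\dist(x,\theta)\le\kappa$, and every call succeeds with $C\tau+C\tau^2\le0.1$. Then the output $z$ satisfies $\|z-\theta\|_\theta\le3r$.
\end{lemma}
\begin{proof}
We first analyze a single call. Suppose nine tenths of some points are within $\rho$ of $p\in Y$ in $\|\cdot\|_p$, and we know $p'$ with $\|p'-p\|_p\le0.06$. Apply Theorem~\ref{thm:norm} with the norm $\|\cdot\|_{p'}$ and radius $\rho/0.94$. By Lemma~\ref{lem:slow}, the error in $\|\cdot\|_p$ is at most $2.5\rho\cdot1.06/0.94\le3\rho$. We call this a \emph{call at $p'$}. If $p'\notin Y$, the algorithm aborts.

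Define $s_j\in(0,1)$ by $s_j/(1-s_j)=2^j/(100\kappa)$, and let $A_j(y)=x+s_j(y-x)$ and $\theta_j=A_j(\theta)$. Monotonicity gives
\[
\|A_j(y_i)-\theta_j\|_{\theta_j}\le\|y_i-\theta\|_\theta\qquad\text{and}\qquad\|x-\theta_0\|_{\theta_0}\le\frac{s_0}{1-s_0}\|\theta-x\|_x\le0.01.
\]
Set $p_0=x$, and suppose inductively that $\|p_j-\theta_j\|_{\theta_j}\le0.06$. A call at $p_j$ on the points $A_j(y_i)$, with $\rho=0.01$, returns $z_j$ with $\|z_j-\theta_j\|_{\theta_j}\le0.03$. Let $p_{j+1}=A_{j+1}(A_j^{-1}(z_j))$. The point $\theta_{j+1}$ is a convex combination of $\theta_j$ and $\theta$, with weight $(1-s_{j+1})/(1-s_j)$ on $\theta_j$. By monotonicity,
\[
\|p_{j+1}-\theta_{j+1}\|_{\theta_{j+1}}\le\frac{s_{j+1}}{s_j}\cdot\frac{1-s_j}{1-s_{j+1}}\,\|z_j-\theta_j\|_{\theta_j}\le0.06.
\]
For $J=\lceil\log_2(10^4\kappa^2)\rceil$ we have $\|\theta_J-\theta\|_\theta\le(1-s_J)\kappa\le0.01$. Lemma~\ref{lem:slow} then gives $\|z_J-\theta\|_\theta\le0.06$. Finish with a call at $z_J$ on the original points, with $\rho=r$.
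\end{proof}

\subsection{Finding a starting point}
By John's theorem, each $x\in Y$ has a matrix $\Sigma_x\succ0$ with $\Sigma_x^{1/2}B\subseteq K_x\subseteq\sqrt d\,\Sigma_x^{1/2}B$. Following the embedding of Gaussians in~\cite{CO}, we record both $x$ and $\Sigma_x$ in the positive definite matrix
\[
M(x)=\begin{pmatrix}\Sigma_x+xx^\top&x\\x^\top&1\end{pmatrix}.
\]
The Thompson metric $D(A,A')$ is the least $t$ such that $e^{-t}A\preceq A'\preceq e^tA$. We write $D(x,y)=D(M(x),M(y))$ and $L=\ln(6d)$. The next two lemmas are proved in Appendix~\ref{app:rel}. The first says that balls for $D$ have metric entropy linear in $d$, although the matrices have about $d^2$ entries.

\begin{lemma}\label{lem:geom}
Let $x,y\in Y$ and $R\ge1$.
\begin{enumerate}
\item If $\|y-x\|_x\le1/2$, then $D(x,y)\le L$.
\item If $D(x,y)\le R$, then $\dist(x,y)\le e^{R/2}$.
\item The ball $\{y:D(x,y)\le R\}$ has a subset $\mathcal N$ of size at most $e^{3dR}$ such that each point of the ball is within $D$-distance $L$ of $\mathcal N$.
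\end{enumerate}
\end{lemma}

The second provides a query of low sensitivity that detects when a distribution over candidates is far from the truth.

\begin{lemma}\label{lem:obs}
Let $R\ge1$, and let $\pi$ be a finitely supported distribution on $Y$. There is a map $F$ from $Y$ to a finite-dimensional Euclidean space such that for all $y,y'\in Y$:
\begin{enumerate}
\item If $D(y,y')\le2L$, then $|F(y)-F(y')|^2\le\zeta_R$, where $\zeta_R=CL^2\min\{1,d/R\}$.
\item If $D(y,y')\le2R$, then $|F(y)-F(y')|^2\le CdR$.
\item $\E_{z\sim\pi}D(z,y)\le R/20+200\,\E_{z\sim\pi}|F(z)-F(y)|^2$.
\end{enumerate}
\end{lemma}

In this subsection, two points are friends if they lie in $Y$ and their $\dist$ is at most $0.03$. By Lemmas~\ref{lem:slow} and~\ref{lem:geom}, points with a common friend are within $D$-distance $L$.

\begin{lemma}\label{lem:halve}
There is a universal constant $C_1$ such that the following holds. Given $x\in Y$ and $R\ge C_1L^2$, there is an algorithm of cost at most $C_1\gamma^2\zeta_R(d+\ln(1/\beta))$ on every $\gamma$-adjacent pair, with this guarantee. Suppose $\supp P$ has $D$-diameter at most $L$ and contains a point $y_0$ with $D(x,y_0)\le R$. Then with probability at least $1-\beta e^{-R}$, the output $x^+$ satisfies $D(x^+,y_0)\le R/2$.
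\end{lemma}
\begin{proof}
Take $\mathcal N$ from Lemma~\ref{lem:geom}, and let $\pi_1$ be uniform on it. Put $\vartheta=C_1(d+\ln(1/\beta))$ and $\sigma^2=T/\vartheta$. Here $T$ is large enough that $\sigma^2$ exceeds the bound $CdR$ in Lemma~\ref{lem:obs}. For $t=1,\dots,T$, let $F_t$ be the map that Lemma~\ref{lem:obs} gives for $\pi_t$. Query $Z_t=\E_PF_t+\sigma g_t$, and set
\[
\pi_{t+1}(z)\propto\pi_t(z)\exp\big(-|Z_t-F_t(z)|^2/4\sigma^2\big).
\]
Let $\bar\pi=\frac1T\sum_{t\le T}\pi_t$. Output a point $x^+\in\mathcal N$ that minimizes $\E_{z\sim\bar\pi}D(x^+,z)$. By \eqref{eq:sens}, the total cost is at most $T\gamma^2\zeta_R/\sigma^2=\gamma^2\zeta_R\vartheta$.

For accuracy, choose $z^*\in\mathcal N$ with $D(z^*,y_0)\le L$. Define
\[
b_t=\E_PF_t-F_t(z^*),\qquad v_t(z)=F_t(z)-F_t(z^*),\qquad a_t=\E_{\pi_t}|v_t|^2.
\]
All of $\supp P$ is within $2L$ of $z^*$, so $|b_t|^2\le\zeta_R$. Also $|v_t|\le\sigma$ on $\mathcal N$. The update rule gives
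\[
\frac{\pi_t(z^*)}{\pi_{t+1}(z^*)}=\E_{\pi_t}\exp\Big(\frac{2\ip{b_t+\sigma g_t}{v_t}-|v_t|^2}{4\sigma^2}\Big).
\]
The expectation of this ratio over $g_t$ is
\[
\E_{\pi_t}\exp\Big(\frac{4\ip{b_t}{v_t}-|v_t|^2}{8\sigma^2}\Big)\le e^{\zeta_R/\sigma^2}\,\E_{\pi_t}e^{-|v_t|^2/16\sigma^2}\le\exp\Big(\frac{\zeta_R-a_t/32}{\sigma^2}\Big).
\]
We used $4\ip bv\le8|b|^2+|v|^2/2$, and then $e^{-s}\le1-s/2$ for $s\in[0,1]$. Hence
\[
\pi_{t+1}(z^*)^{-1}\exp\Big(\sum_{j\le t}\frac{a_j/32-\zeta_R}{\sigma^2}\Big)
\]
is a nonnegative supermartingale that starts at $|\mathcal N|$. Since $\pi_{T+1}(z^*)\le1$, Markov's inequality shows that with probability at least $1-\beta e^{-R}$,
\[
\frac1T\sum_ta_t\le32\zeta_R+\frac{32\,(3dR+R+\ln(1/\beta))}{\vartheta}\le\frac R{4000},
\]
provided $C_1$ is large enough. Lemma~\ref{lem:obs} now gives $\E_{\bar\pi}D(z,z^*)\le R/10$. By the choice of $x^+$ and the triangle inequality, $D(x^+,z^*)\le R/5$. So $D(x^+,y_0)\le R/5+L\le R/2$.
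\end{proof}

\begin{theorem}\label{thm:rel}
Fix a relative norm on $Y\subseteq\R^d$, a radius $r\in(0,0.01]$, and $k\ge(C\sqrt d/\eps)\ln^C(d/\beta\delta)$. There is an algorithm on inputs $y_1,\dots,y_k\in\R^d$ with the following properties.
\begin{enumerate}
\item It is $(\eps,\delta)$-DP.
\item If the input is clustered at $\theta\in Y$, then with probability at least $1-\beta$ the output $z$ satisfies $\|z-\theta\|_\theta\le3r$.
\end{enumerate}
\end{theorem}
\begin{proof}
First run Algorithm~\ref{alg:filter} with the following subroutine. Fix any $x_0\in Y$, and query $Z=\E_PD(x_0,y)+Lg$. Let $J\ge0$ be least with $2^JC_1L^2\ge Z+L+L\sqrt{2\ln(1/\beta)}$. Starting from $x_0$, apply Lemma~\ref{lem:halve} with $R=2^jC_1L^2$ for $j=J,\dots,0$. Call the final point $x$.

The first query costs at most $\gamma^2$, where $\gamma=20/k$. The sum of $\min\{1,d/R\}$ over all these radii is $O(L)$, whatever the value of $J$. So along every transcript the total cost is at most $C\gamma^2L^3(d+\ln(1/\beta))$. By Lemmas~\ref{lem:comp} and~\ref{lem:filter}, our bound on $k$ lets us make this stage $(\eps/2,\delta/2)$-DP.

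Suppose the input is clustered at $\theta$. By Lemma~\ref{lem:slow}, the inputs within $r$ of $\theta$ are friends of each other, so the filter passes and one of them, $y_0$, lies in $\supp P$. With probability at least $1-\beta$, the initial radius is at least $D(x_0,y_0)$. The failure probabilities in Lemma~\ref{lem:halve} sum to at most $\beta$. When nothing fails, Lemma~\ref{lem:geom} gives $D(x,\theta)\le C_1L^2$, and hence $\dist(x,\theta)\le\kappa:=e^{C_1L^2/2}$.

Now apply Lemma~\ref{lem:warm}. It makes $O(L^2)$ calls, among which we divide the budget $(\eps/2,\delta/2)$ and the failure probability $\beta$ equally. Our bound on $k$ ensures that each call meets the hypothesis of Theorem~\ref{thm:norm} and has $C\tau+C\tau^2\le0.1$. Each call is private for every choice of public norm, so composition proves privacy. Replacing $\beta$ by $\beta/3$ proves accuracy.
\end{proof}

\begin{corollary}
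Fix a norm, or fix a relative norm and assume $r\le0.01$. Suppose an estimator uses $m$ i.i.d.\ samples and has error at most $r$ with probability at least $0.95$. Then there is an $(\eps,\delta)$-DP estimator that calls it $k=\tO(\sqrt d/\eps)$ times, uses $km$ samples, and has error at most $3r$ with probability at least $1-\beta$.
\end{corollary}
\begin{proof}
Run the estimator on $k$ disjoint blocks. By Hoeffding's inequality, at least $0.9k$ answers are accurate except with probability $e^{-k/200}$. Changing a sample, or even a whole block, changes one answer. Apply Theorem~\ref{thm:norm} or Theorem~\ref{thm:rel}.
\end{proof}

\section{Lower bounds}\label{sec:lb}
We begin with the limitation of masking, which follows from a standard reconstruction argument.

\begin{proposition}\label{prop:masking}
Suppose $\cB(x)$ and $\cB(x')$ are $(1,0.1)$-indistinguishable whenever $\|x-x'\|_1\le\gamma$. Suppose also that $\Pr[\|\cB(x)-x\|_1>\alpha]\le0.1$ for all $x\in\R^d$. Then $\alpha\ge0.07\gamma d$.
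\end{proposition}
\begin{proof}
Draw $x$ uniformly from $\{0,\gamma\}^d$, and round each coordinate of $\cB(x)$ to $\{0,\gamma\}$. By indistinguishability, each coordinate is correct with probability at most $(e+0.1)/(e+1)<0.76$. By accuracy, the expected number of wrong coordinates is at most $2\alpha/\gamma+0.1d$.
\end{proof}

The reduction of~\cite{AL} needs $\gamma=\Omega(r/k)$, so error $O(r)$ in $\ell_1$ forces it to take $k=\Omega(d)$.

We turn to arbitrary algorithms. An \emph{$R$-aggregator} is an algorithm on $k$-tuples that, whenever at least $0.9k$ inputs are within $r$ of a point $\theta$, outputs a point within $Rr$ of $\theta$ with probability at least $0.9$.

\begin{theorem}\label{thm:lb-every}
Let $d$ be sufficiently large, $R\ge1$, and $\delta\le\eps/\sqrt d$. In every norm on $\R^d$, every $(\eps,\delta)$-DP $R$-aggregator has $k\ge c\sqrt d/(\eps R\ln d)$.
\end{theorem}
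\begin{proof}
Use the coordinates of Theorem~\ref{thm:ell}, scaled so that $\ell=r/100$. Let $A=10^4R\Lambda/d$. Draw $\theta=Ag_0$ and $y_i=\theta+g_i$, where $g_0,\dots,g_k$ are independent standard Gaussians. Two applications of Markov's inequality show that, with probability at least $0.9$, at least $0.9k$ inputs are within $r$ of $\theta$.

Let $z$ be a point of $1.1A\sqrt d\,B$ that is nearest to the output in $\|\cdot\|$, with $z=0$ if the output is $\perp$. For large $d$, with probability at least $0.75$ the output is within $Rr$ of $\theta$ and $0.9\sqrt d\le|g_0|\le1.1\sqrt d$. On this event $\|z-\theta\|\le2Rr$, so $\ip z{g_0}\ge0.81Ad-2Rr\|g_0\|_*$. Off this event, $\ip z{g_0}\ge-1.1A\sqrt d\,|g_0|$. By Cauchy--Schwarz,
\[
\E\ip z{g_0}\ge0.75\cdot0.81Ad-200R\Lambda-0.55Ad\ge0.03Ad.
\]
The Gaussian posterior mean satisfies $(k+A^{-2})\,\E[\theta\mid y_1,\dots,y_k]=\sum_iy_i$. Given the inputs, $z$ is independent of $\theta$. Therefore
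\begin{equation}\label{eq:fp}
\sum_{i=1}^k\E\ip z{g_i}=A^{-2}\,\E\ip z\theta\ge0.03d.
\end{equation}

Let $z'$ be the result when $g_i$ is replaced by an independent copy. Conditionally on all the Gaussians, $\ip z{g_i}$ and $\ip{z'}{g_i}$ are $(\eps,\delta)$-indistinguishable and bounded by $1.1A\sqrt d\,|g_i|$ in absolute value. Integrating the tails of their positive and negative parts gives
\[
\E\ip z{g_i}\le\E\ip{z'}{g_i}+2\eps\,\E|\ip{z'}{g_i}|+2.2\delta Ad.
\]
Since $z'$ is independent of $g_i$, the right side is at most $4.4\eps A\sqrt d$. Comparing with \eqref{eq:fp} and using $A\le CR\ln d$ proves the theorem.
\end{proof}

\begin{theorem}\label{thm:lb-two}
For every $\eta\in(0,1)$ and all sufficiently large $d$, there is a norm on $\R^d$ in which every $(1,\eta/100d)$-DP $(2-\eta)$-aggregator has $k\ge c\eta d$. This holds even if accuracy is required only when all inputs are within $r$ of $\theta$.
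\end{theorem}
\begin{proof}
By scaling, take $r=1$. Let $q$ be a power of two in $[1024/\eta,2048/\eta]$, and let $n=\lfloor d/2q\rfloor$. We need a linear code $\mathcal C\subseteq\mathbb F_q^n$ with two properties. Distinct codewords agree in at most $n/2$ positions, and any $\lfloor n/8\rfloor$ symbols of a random codeword are independent and uniform. A random generator matrix with $\lfloor n/4\rfloor$ rows has both for large $n$. Indeed, by union bounds, the first fails with probability at most $2^nq^{-n/4}$ and the second with probability at most $2^nq^{1-n/8}$.

Choose $2qn$ distinct standard basis vectors $e_{j,a}$ and $f_{j,a}$, for $j\in[n]$ and $a\in\mathbb F_q$. For $x\in\mathcal C$, put
\[
\theta_x=\frac1n\sum_jf_{j,x_j}\qquad\text{and}\qquad\varphi_x=\sum_j(2f_{j,x_j}+e_{j,x_j}).
\]
Define the norm $\|v\|=\max\{\|v\|_1/2,\ \max_{x\in\mathcal C}|\ip{\varphi_x}v|\}$. The quantity $\ip{\varphi_{x'}}{\theta_x-e_{j,x_j}}$ equals $1$ if $x'=x$, and lies in $[-1,1]$ otherwise by the first property of the code. So $\|\theta_x-e_{j,x_j}\|\le1$ for every $j$.

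Suppose $k<\lfloor n/8\rfloor$. Draw $x$ uniformly from $\mathcal C$, and run the aggregator on $y_i=e_{i,x_i}$ for $i\le k$. An output within $2-\eta$ of $\theta_x$ has $\ell_1$ norm at most $5$. Let $z$ be the output if it is a vector meeting this bound, and $0$ otherwise. Define
\[
m_{j,a}=2|\ip z{f_{j,a}}|+|\ip z{e_{j,a}}|,
\]
so that $\sum_{j,a}m_{j,a}\le10$. Since $\ip{\varphi_x}{\theta_x}=2$, an accurate output has $\ip{\varphi_x}z\ge\eta$. Hence $\sum_j\E m_{j,x_j}\ge0.9\eta$.

For $j>k$, the symbol $x_j$ is independent of the input, so $\E m_{j,x_j}=q^{-1}\sum_a\E m_{j,a}$. For $j\le k$, resample the symbol in $y_j$. The new input has the same distribution as the old one and is independent of $x_j$. Privacy with $\delta=\eta/100d$ gives $\E m_{j,x_j}\le(e/q)\sum_a\E m_{j,a}+10\delta$. Summing over $j$ yields $0.9\eta\le10e/q+10k\delta<0.2\eta$, a contradiction.
\end{proof}

\begin{remark}
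Two questions remain open. One is whether Theorem~\ref{thm:rel} can be achieved in polynomial time without a starting point. The other is the exact dependence on $\log d$ in Theorems~\ref{thm:norm} and~\ref{thm:lb-every}.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem{All} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, and V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
\bibitem{AAS} M.~Afzali, H.~Ashtiani, and A.~Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
\bibitem{ANNRW} A.~Andoni, A.~Naor, A.~Nikolov, I.~Razenshteyn, and E.~Waingarten. H\"older homeomorphisms and approximate nearest neighbors. FOCS, 2018.
\bibitem{AAL} J.~Arbas, H.~Ashtiani, and C.~Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML, 2023.
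\bibitem{AL} H.~Ashtiani and C.~Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT, 2022. arXiv:2111.11320.
\bibitem{CoinPress} S.~Biswas, Y.~Dong, G.~Kamath, and J.~Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS, 2020.
\bibitem{BK} P.~Bizeul and B.~Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{CO} M.~Calvo and J.~M.~Oller. A distance between multivariate normal distributions based in an embedding into the Siegel group. \emph{J. Multivariate Anal.}, 1990.
\bibitem{DN} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. PODS, 2003.
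\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{FZ} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS, 2021.
\bibitem{GDGK} Q.~Geng, W.~Ding, R.~Guo, and S.~Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS, 2020.
\bibitem{GLLST} S.~Gopi, Y.~T.~Lee, D.~Liu, R.~Shen, and K.~Tian. Private convex optimization in general norms. SODA, 2023.
\bibitem{HR} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem{HKMN} S.~B.~Hopkins, G.~Kamath, M.~Majid, and S.~Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
\bibitem{KLSU} G.~Kamath, J.~Li, V.~Singhal, and J.~Ullman. Privately learning high-dimensional distributions. COLT, 2019.
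\bibitem{Milman} E.~Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. \emph{IMRN}, 2015.
\bibitem{Naor} A.~Naor. An average John theorem. \emph{Geom. Topol.}, 2021.
\bibitem{NME} S.~Narayanan, V.~Mirrokni, and H.~Esfandiari. Tight and robust private mean estimation with few users. ICML, 2022.
\bibitem{NTZ} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
\bibitem{NT} A.~Nikolov and H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
\bibitem{NSV} K.~Nissim, U.~Stemmer, and S.~Vadhan. Locating a small cluster privately. PODS, 2016.
\bibitem{Pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
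\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.
\bibitem{TTZ} K.~Talwar, A.~Thakurta, and L.~Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.
\bibitem{Friendly} E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour, and U.~Stemmer. FriendlyCore: Practical differentially private aggregation. ICML, 2022.
\bibitem{Zhang} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 2006.
\end{thebibliography}

\appendix
\section{Missing proofs from Section~\ref{sec:framework}}\label{app:framework}
\subsection{Proof of Lemma~\ref{lem:filter}}
The argument adapts the one in~\cite{AL}.

\paragraph{Privacy.} Changing one input changes each of the other weights by at most $10/k$. So $|W-W'|\le11$, and the test is $(\eps,\delta)$-DP by Theorem~\ref{thm:tlap}. Its noise satisfies $|Z|\le0.1k$. If $W$ and $W'$ are both below $0.6k$, both runs return $\perp$.

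Otherwise we may assume $W\ge0.6k$, and then $W'>0$. The two unnormalized measures differ by at most $2+10=12$ in $\ell_1$. Hence $\|P-P'\|_1\le24/W$, which gives $d_{\mathrm{TV}}(P,P')\le20/k$. Every point in either support has more than $0.6k-1$ friends among the $k-1$ unchanged inputs. Any two such sets of friends intersect, so $P$ and $P'$ are $(20/k)$-adjacent. The output is a function of the test result and of $\cB(P)$, and composition gives $(2\eps,2\delta)$-indistinguishability.

\paragraph{Utility.} Each $i\in I$ has $\omega_i=1$. So $W\ge0.9k$, the test passes, and these indices have mass at least $|I|/k$. A point of positive weight has more than $0.6k$ friends, and one of them must be indexed by $I$. \qed

\subsection{Proof of Lemma~\ref{lem:heat}}
\paragraph{Privacy.} Each of the $T$ steps is a Gaussian query of cost at most $(s/T)^2/(\sigma^2/T)$. The query points depend only on earlier answers and independent randomness.

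\paragraph{Utility.} Let $b=\max_{z\in Q}|z|\le2w(Q)$, and let $z^*$ minimize $f$ over $Q$. Define
\[
\Phi_t(S)=\E\max_{z\in Q}\ip{S+\sigma_tg}z.
\]
Then $\Phi_0(0)=\sqrt2\,\sigma w(Q)$ and $\Phi_T(S)\ge\ip S{z^*}$. Since $\sigma_{t-1}^2=\sigma_t^2+\sigma^2/T$,
\begin{equation}\label{eq:heat}
\E\,\Phi_t\big(S+\sigma g/\sqrt T\big)=\Phi_{t-1}(S).
\end{equation}
The function $\Phi_t$ is $b$-Lipschitz, and $\nabla\Phi_t(S)=\E z_Q(S+\sigma_tg)$. Two Gaussian densities with covariance $\sigma_t^2I$ and means $S,S'$ differ by at most $|S-S'|/\sigma_t$ in $L_1$. As $\sigma_t\ge\sigma$, the gradient $\nabla\Phi_t$ is $(b/\sigma)$-Lipschitz.

Write $v_t=\nabla f(z_t)$ and $\bar z_t=\nabla\Phi_{t-1}(S_{t-1})$, and set
\[
\xi_t=\Phi_t(S_t)-\Phi_{t-1}(S_{t-1}-v_t/T)-\frac\sigma{\sqrt T}\ip{g_t}{z^*}.
\]
The Lipschitz bound on $\nabla\Phi_{t-1}$ gives
\[
\Phi_t(S_t)-\Phi_{t-1}(S_{t-1})\le\xi_t+\frac\sigma{\sqrt T}\ip{g_t}{z^*}-\frac{\ip{v_t}{\bar z_t}}T+\frac{bG^2}{2\sigma T^2}.
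\]
Sum over $t$ and use $\Phi_T(S_T)\ge\ip{S_T}{z^*}$. The terms $\ip{g_t}{z^*}$ cancel, leaving
\begin{equation}\label{eq:regret}
\frac1T\sum_t\ip{v_t}{\bar z_t-z^*}\le\sqrt2\,\sigma w(Q)+\sum_t\xi_t+\frac{bG^2}{2\sigma T}.
\end{equation}
By the choice of $T$, the last term is at most $\sigma w(Q)/4$.

Condition on everything that precedes the draw of $g_t$. By \eqref{eq:heat}, $\xi_t$ has mean zero, and it is a $(2b\sigma/\sqrt T)$-Lipschitz function of $g_t$. Fact~\ref{fact:conc} and a Chernoff bound give $\sum_t\xi_t\le2b\sigma\sqrt{2\ln(2/\beta)}$ with probability at least $1-\beta/2$.

Given $S_{t-1}$, the point $z_t$ is an average of $N$ independent vectors with mean $\bar z_t$ and length at most $b$. So $\E|z_t-\bar z_t|\le b/\sqrt N$. By McDiarmid's inequality and a union bound, with probability at least $1-\beta/2$, every $t$ satisfies
\[
G\,|z_t-\bar z_t|\le\frac{Gb\,\big(1+\sqrt{2\ln(2T/\beta)}\big)}{\sqrt N}\le\frac{\sigma w(Q)}4.
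\]
By convexity, the output $z$ satisfies $f(z)-f(z^*)\le\frac1T\sum_t\ip{v_t}{z_t-z^*}$. Combining these bounds with \eqref{eq:regret}, we obtain
\[
f(z)-f(z^*)\le\Big(\sqrt2+\tfrac12+4\sqrt{2\ln(2/\beta)}\Big)\sigma w(Q)\le8\sigma w(Q)\sqrt{\ln(2/\beta)}.
\]
\qed

\section{Missing proofs from Section~\ref{sec:rel}}\label{app:rel}
\subsection{Proof of Lemma~\ref{lem:geom}}
The quadratic form of $M(x)$ at $(a,b)\in\R^d\times\R$ is $a^\top\Sigma_xa+(\ip ax+b)^2$.

\paragraph{Part 1.} By Lemma~\ref{lem:slow}, each of $K_x,K_y$ is contained in twice the other, and $y-x$ lies in both. Thus $a^\top\Sigma_ya\le4d\,a^\top\Sigma_xa$ and $\ip a{y-x}^2\le d\,a^\top\Sigma_xa$. Since
\[
(\ip ay+b)^2\le2(\ip ax+b)^2+2\ip a{y-x}^2,
\]
we get $M(y)\preceq6d\,M(x)$. The same argument applies with $x$ and $y$ exchanged.

\paragraph{Part 2.} Evaluating $M(y)\preceq e^RM(x)$ at $b=-\ip ax$ gives
\begin{equation}\label{eq:ellipsoid}
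\Sigma_y+(y-x)(y-x)^\top\preceq e^R\,\Sigma_x.
\end{equation}
Hence $\|y-x\|_x\le|\Sigma_x^{-1/2}(y-x)|\le e^{R/2}$. Again the same holds with $x$ and $y$ exchanged.

\paragraph{Part 3.} In the Euclidean norm $|\Sigma_x^{-1/2}\cdot|$, the ball lies within $e^{R/2}$ of $x$. Let $\mathcal N$ be a maximal $(e^{-R/2}/2)$-separated subset of the ball in this norm. Comparing volumes gives $|\mathcal N|\le(1+4e^R)^d\le e^{3dR}$. Let $y$ be in the ball, and let $z$ be its nearest point in $\mathcal N$. By \eqref{eq:ellipsoid} with $x$ and $y$ exchanged,
\[
\|z-y\|_y\le|\Sigma_y^{-1/2}(z-y)|\le e^{R/2}|\Sigma_x^{-1/2}(z-y)|\le1/2.
\]
Part 1 now gives $D(y,z)\le L$. \qed

\subsection{Proof of Lemma~\ref{lem:obs}}
We use the following result.

\begin{theorem}[{Average John theorem~\cite[Theorem 1]{Naor}}]\label{thm:john}
Let $X$ be a normed space of dimension $n\ge2$, and let $V,V'$ be independent samples from a finitely supported distribution on $X$. There is a map $f$ from $X$ to a Hilbert space such that $|f(v)-f(v')|^2\le C\ln(n)\|v-v'\|$ for all $v,v'\in X$, and $\E|f(V)-f(V')|^2\ge\E\|V-V'\|$.
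\end{theorem}
Projecting onto the span of the finitely many values of $f(V)$ lets us take the target to be finite-dimensional.

\paragraph{Linearizing at a median.} Closed Thompson balls are compact, so some positive definite $A$ minimizes $\E_{z\sim\pi}D(A,M(z))$. Call the minimum $m$. Replacing each $M(y)$ by $A^{-1/2}M(y)A^{-1/2}$ preserves $D$, so we may assume $A=I$. Put
\[
V(y)=\log M(y)\qquad\text{and}\qquad\rho(y)=\|V(y)\|_\op=D(I,M(y)),
\]
so that $\E_\pi\rho=m$. The matrix logarithm is operator monotone, which gives
\begin{equation}\label{eq:log}
|\rho(y)-\rho(y')|\le\|V(y)-V(y')\|_\op\le D(y,y').
\end{equation}
Let $\bar V=\E_\pi V$. For any symmetric matrix $U$, as $t\downarrow0$,
\[
D(e^{t\bar V},e^U)\le D(e^{t\bar V},e^{tU})+D(e^{tU},e^U)=t\|U-\bar V\|_\op+(1-t)\|U\|_\op+O(t^2).
\]
Average this over $U=V(z)$ with $z\sim\pi$. The left side is at least $m$, by minimality. Letting $t\to0$ yields
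\begin{equation}\label{eq:spread}
\E_\pi\|V-\bar V\|_\op\ge m.
\end{equation}

For $y\in Y$, write $s=\E_{z\sim\pi}D(z,y)$, so that $s\le\rho(y)+m$. For the maps $F$ defined below, write $a=\E_{z\sim\pi}|F(z)-F(y)|^2$. Note that $a$ is at least the variance of $F$ under $\pi$.

\paragraph{Case 1: $R\le d$.} Apply Theorem~\ref{thm:john} to the symmetric matrices with the operator norm and the distribution of $V(z)$. Let
\[
F(y)=\big(f(V(y)),\sqrt{\rho(y)}\big).
\]
By \eqref{eq:log}, $|F(y)-F(y')|^2\le CL\,D(y,y')$, which gives properties 1 and 2. By \eqref{eq:spread} and Jensen's inequality, the variance of $F$ is at least $m/2$. If $\rho(y)\le4m$, this gives $s\le5m\le10a$. If $\rho(y)>4m$, the last coordinate gives
\[
a\ge\big(\sqrt{\rho(y)}-\sqrt m\big)^2\ge\rho(y)/4\ge s/5.
\]
In both situations $s\le10a$, which gives property 3.

\paragraph{Case 2: $R>d$.} Equip the matrices with the Frobenius norm, and let
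\[
F(y)=\big(V(y),\rho(y)\big)/\sqrt R.
\]
By \eqref{eq:log}, $|F(y)-F(y')|^2\le(d+2)D(y,y')^2/R$, which gives properties 1 and 2. By \eqref{eq:spread}, the variance of $F$ is at least $m^2/R$. If $\rho(y)\le4m$, this gives $a\ge s^2/25R$. If $\rho(y)>4m$, the last coordinate gives $a\ge(\rho(y)-m)^2/R\ge s^2/25R$. Therefore
\[
s\le\frac R{25}+\frac{25s^2}{4R}\le\frac R{25}+157a,
\]
which gives property 3.\footnote{The slack in the constants lets one map serve all distributions within a factor $1.1$ of $\pi$. Countably many maps therefore suffice in Lemma~\ref{lem:halve}, and they can be chosen measurably.} \qed

\end{document}
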